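\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\ave}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\obs}{\mathbf{y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\mpr}{m_{\mathrm{pr}}}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\dist}{dist}

\title{An area law for the expected information gain and guarantees for sensor swapping in elliptic Bayesian inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

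\begin{document}
\maketitle

\begin{abstract}
We prove near-optimality guarantees for Bayesian sensor placement in nonlinear inverse problems governed by partial differential equations (PDEs), with the exact expected information gain (EIG) as the objective. We consider a scalar elliptic equation in dimension $n=2,3$ whose coefficients depend pointwise on the parameter field. The state is observed at interior points with separation $h$, under independent Gaussian noise of level $\sigma$. We assume a moment bound on the model and a decorrelation property of the prior, and verify both for log-normal diffusion with a squared inverse elliptic prior covariance. Our main tool is an area law: the information shared by the sensors on the two sides of a thin shell is bounded by the relative surface area of the shell times a power of $\Lambda=\log(e/(\sigma h))$. This has two consequences. (1) Every design of $r$ sensors that cannot be improved by swapping at most $p$ of them is within $C\Lambda^3rp^{-1/n}$ of the optimal EIG. (2) For fixed $\varepsilon>0$, a randomized offline-online algorithm finds a design within $\varepsilon r$ of the optimum, and estimates the EIG of every design to the same accuracy, using $\exp(O(\Lambda^{3n+1}))$ exact forward solves and operations. Both results give $(1-\varepsilon)$-approximations when the optimal EIG is at least proportional to $r$. We prove this lower bound for log-normal diffusion when $\sigma$ is polynomially small in $h$ and the state at the prior mean has no critical point in the sensor region. In contrast, for general linear problems and every fixed $p$, swapping started from leverage scores has worst-case ratio exactly $1/2$.
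\end{abstract}

\section{Introduction}

Predictions made with PDE models depend on fields, such as the permeability of a porous medium, that can only be inferred from indirect and noisy measurements. Bayesian inference describes what the measurements reveal, and optimal experimental design (OED) asks where a limited number of them should be taken. The standard objective is the expected information gain (EIG), which is the mutual information between the parameter and the data \cite{HJM24}.

Choosing $r$ out of $d$ candidate sensors to maximize the EIG of a nonlinear problem meets two obstacles. (1) The objective is hard to evaluate. The number of samples used by a double-loop Monte Carlo estimator grows exponentially with the EIG, and so with the number of informative sensors; see \cite{MS20} for a general limitation of this kind. (2) The objective is hard to optimize. The standard greedy algorithm attains the fraction $1-1/e$ of the optimum \cite{NWF78}, and for general probabilistic models it is NP-hard to guarantee more \cite{KG05}.

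Wu, Chen and Ghattas \cite{WCG20} addressed both obstacles computationally. They replace the EIG by a Laplace-type criterion, assemble it offline from PDE solves at prior samples, and optimize it online by a swapping greedy algorithm started from leverage scores. They leave open a theory for swapping, as well as the treatment of problems for which the Laplace approximation is inaccurate. We study both questions for elliptic models.

\textbf{Related Work.} For every monotone submodular objective, a design that no single swap improves attains half of the optimum \cite{NWF78}. Finer results are known for determinant criteria of linear problems. Exchange algorithms are nearly optimal when the budget is much larger than the parameter dimension \cite{MSTX19,LZ20}, and lose $O(r\log r)$ in the log-determinant in general \cite{LX20}. Convex relaxation loses $O(r)$ \cite{Nikolov15}. For nonlinear problems, recent work optimizes computable bounds on the EIG \cite{LBM24,DVZ26,MAKN26}. We are not aware of a published guarantee beyond $1-1/e$ for the exact EIG of a nonlinear PDE problem with a growing number of informative sensors.

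Our proofs use ideas from several other areas. Krause, Guestrin, Gupta and Kleinberg \cite{KGGK06} introduced approximate additivity over distant groups of sensors as an assumption in sensor placement. The term area law comes from statistical physics \cite{WVHC08}. The iteration of Caccioppoli's inequality by which we derive such a law from the PDE is due to Bebendorf and Hackbusch \cite{BH03}, who used it to approximate Green's functions. Shifted dyadic partitions and dynamic programming over them follow Arora \cite{Arora98}. The analysis of local search through separators follows Mustafa and Ray \cite{MR10}, and was adapted to budgeted coverage problems in \cite{CDRS18}.

\textbf{Contributions}. We consider scalar elliptic models in dimension $n=2,3$ with interior point sensors and independent Gaussian noise, under Assumptions \ref{ass:model} and \ref{ass:prior} below. The parameter is infinite-dimensional, and nothing is assumed about the shape of the posterior. The noise level $\sigma$ and the separation $h$ of the candidates enter only through $\Lambda=\log(e/(\sigma h))$. We prove (1) an area law for the exact EIG (Theorem \ref{thm:area}); (2) that swapping up to $p$ sensors at a time loses at most $C\Lambda^3p^{-1/n}$ per sensor, from any initial design (Theorem \ref{thm:swap} and Corollary \ref{cor:swap}); and (3) that the exact EIG can be evaluated and optimized to any fixed accuracy per sensor at a cost quasi-polynomial in $1/(\sigma h)$, with all PDE solves performed offline at prior samples (Theorem \ref{thm:offline}). For the log-normal diffusion problem of \cite{WCG20} with $\sigma$ polynomially small in $h$, these results give $(1-\varepsilon)$-optimal designs (Corollary \ref{cor:darcy}). We also show that some structure is necessary: for general linear problems the ratio $1/2$ is exact, even with leverage score initialization and block swaps (Proposition \ref{prop:half}).

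Paper overview. Section \ref{sec:background} sets up the design problem. Section \ref{sec:linear} examines swapping for linear problems. Section \ref{sec:nonlinear} proves the area law and its consequences for nonlinear problems. Section \ref{sec:darcy} applies them to log-normal diffusion, and Section \ref{sec:conclusion} concludes.

\section{Bayesian optimal experimental design}
\label{sec:background}

In this section we state the model, the assumptions, and the properties of the EIG that we use.

\subsection{Bayesian inverse problem}

Let $\cD\subset\bR^n$, $n\in\{2,3\}$, be a bounded Lipschitz domain. Let $\Gamma_D\subset\partial\cD$ have positive surface measure, and set $\cV=\{v\in H^1(\cD):v|_{\Gamma_D}=0\}$. The parameter $m$ is a random element of $C(\overline\cD)$, whose law is the prior. The state $u\in g+\cV$ solves
\begin{equation}\label{eq:forward}
\int_\cD a\nabla u\cdot\nabla v=\int_\cD q\cdot\nabla v+f(v)\qquad\forall v\in\cV.
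\end{equation}
Here $g\in H^1(\cD)$ and $f\in\cV'$ are fixed, while $a(x)\in\bR$ and $q(x)\in\bR^n$ are fixed Borel functions of the pair $(x,m(x))$. The main example is $a=e^m$, $q=0$.

Fix $\ell_0\in(0,1]$ and write $\cD_j=\{x\in\cD:\dist(x,\partial\cD)>j\ell_0\}$. The candidate sensors form a set $X\subset\cD_4$ of $d$ points, at mutual distance at least $h\in(0,\ell_0]$ in the maximum norm. The data are
\begin{equation}
y_x=u(x)+\sigma\epsilon_x,\qquad x\in X,
\end{equation}
where $\sigma\in(0,1]$ and the $\epsilon_x$ are standard normal variables, independent of each other and of $m$. We set
\[
\Lambda=\log\frac{e}{\sigma h}\geq1.
\]
The letters $c,C$ denote positive constants that may depend on the model, the prior and $\ell_0$, but not on the candidates, the noise level, the budget or the parameters of the algorithms. For instance, $d\leq Ch^{-n}$. All cubes have sides parallel to the axes, $I$ denotes mutual information, and $H$ denotes discrete entropy.

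\begin{ass}\label{ass:model}
There is a measurable integer $N=N(m)\geq2$ with $\ave N^4<\infty$ such that, almost surely, $1/N\leq a\leq N$, $q\in L^2(\cD)$, $\norm{u}_{H^1(\cD)}\leq N$, and $u$ is continuous and bounded by $N$ on $\cD_4$.
\end{ass}

\begin{ass}\label{ass:prior}
For concentric open cubes $Q'\subset Q''\subset\cD_2$ with sides $\ell-2w$ and $\ell\leq\ell_0$, where $0<w<\ell/2$,
\[
I\big(m|_{Q'};\,m|_{\cD\setminus\overline{Q''}}\big)\leq C(\ell/w)^{n-1}\log^2(e/w).
\]
\end{ass}

Both assumptions are verified for log-normal diffusion in Section \ref{sec:darcy}. We need the following form of the De Giorgi--Moser theorem \cite[Theorems 8.17 and 8.22]{GT01}. The dependence on $N$ is polynomial because the steps of Moser's iteration contribute powers of $N$ with geometrically decreasing exponents.

\begin{prop}\label{prop:moser}
Let $1/N\leq a\leq N$, $s\in(n,4]$ and $w\leq1$. If $z\in H^1(B)$ solves $-\nabla\cdot(a\nabla z)=f_0+\nabla\cdot R$ in the ball $B=B(x,w)$, with $f_0\in L^2(B)$ and $R\in L^s(B)$, then $z$ is continuous in $B$ and
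\[
|z(x)|\leq CN^{C}\big(w^{-n/2}\norm{z}_{L^2(B)}+\norm{f_0}_{L^2(B)}+\norm{R}_{L^s(B)}\big),
\]
where $C$ depends only on $n$ and $s$.
\end{prop}

\subsection{Expected information gain}

For $S\subset X$, let $\obs_S=(y_x)_{x\in S}$. The EIG is the expected Kullback--Leibler divergence of the posterior from the prior, that is,
\begin{equation}
\Psi(S)=I(m;\obs_S).
\end{equation}
It equals the differential entropy of $\obs_S$ minus that of the noise. Hence, for disjoint sets $A$ and $B$,
\begin{equation}\label{eq:interaction}
\Psi(A)+\Psi(B)-\Psi(A\cup B)=I(\obs_A;\obs_B).
\end{equation}
The function $\Psi$ vanishes on the empty set and is monotone and submodular \cite{KG05}; the latter means that $\Psi(S\cup\{x\})-\Psi(S)$ does not increase as $S$ grows. For any such function and any partition of $S$ into sets $P_i$,
\begin{equation}\label{eq:submod}
\sum_i\big(\Psi(S)-\Psi(S\setminus P_i)\big)\leq\Psi(S)\leq\sum_i\Psi(P_i).
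\end{equation}
Under Assumption \ref{ass:model}, the maximum entropy property of the Gaussian gives
\begin{equation}\label{eq:single}
\Psi(S)\leq\frac{|S|}{2}\log\big(1+\sigma^{-2}\ave N^2\big)\leq C\Lambda|S|.
\end{equation}

\subsection{Optimal experimental design for sensor placement}

A design is a set $S\subset X$ with $|S|=r$. We write $\Psi^*$ for the largest value of $\Psi$ over all designs.

\begin{defn}
A design $S$ is $p$-stable if $\Psi(S')\leq\Psi(S)$ for every design $S'$ with $|S'\setminus S|\leq p$.
\end{defn}

Algorithm \ref{alg:swap} returns a $p$-stable design. The swapping greedy algorithm of \cite{WCG20} is the case $p=1$, with a particular initial design and a particular order of search.

\begin{algorithm}[h]
\small
\caption{A block swapping greedy algorithm}
\label{alg:swap}
\begin{algorithmic}[1]
\STATE {\bfseries Input}: an initial design $S$ and a block size $p$.
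\WHILE{some design $S'$ satisfies $|S'\setminus S|\leq p$ and $\Psi(S')>\Psi(S)$}
\STATE $S\leftarrow S'$.
\ENDWHILE
\STATE {\bfseries Output}: $S$.
\end{algorithmic}
\end{algorithm}

The property that governs its performance is the following.

\begin{defn}\label{def:area}
A set function $\Psi$ on $X$ satisfies the area law with constant $K\geq1$ if
\[
\Psi(A)+\Psi(B)-\Psi(A\cup B)\leq Kk^{n-1}
\]
whenever $Q$ is a half-open cube of side $\ell\in[h/2,\ell_0]$, $k\geq4$ is an integer, $A\subset X\cap Q$ has distance at least $\ell/k$ from the complement of $Q$, and $B\subset X\setminus Q$.
\end{defn}

\section{Linear Bayesian inverse problems}
\label{sec:linear}

We first determine what swapping can and cannot achieve for linear problems. No PDE is assumed in this section.

\subsection{Expected information gain}

For a linear parameter-to-observable map and a Gaussian prior,
\begin{equation}\label{eq:linear}
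\Psi(S)=\frac12\logdet(\bI+\bH_S)=\frac12\logdet\Big(\bI+\sum_{x\in S}v_xv_x^T\Big).
\end{equation}
Here $\bH\in\bR^{d\times d}$ is the covariance of the noise-free observations divided by $\sigma^2$, $\bH_S$ is its principal submatrix, and the vectors $v_x$ have Gram matrix $\bH$. Every positive semidefinite matrix $\bH$ arises from some linear problem. The leverage scores are the diagonal entries of the orthogonal projector onto the range of $\bH$. They are the scores of \cite{WCG20} when all nonzero eigenvalues are retained.

\subsection{Greedy algorithms}

Every $1$-stable design satisfies $\Psi(S)\geq\Psi^*/2$ \cite{NWF78}. Neither leverage scores nor block swaps improve this ratio.

\begin{prop}\label{prop:half}
Let $\lambda\geq1$, and let $r\geq\lambda p$ be a power of two. There is a linear problem with $d=3r$ in which the $r$ sensors of largest leverage score form a $p$-stable design $S$ with
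\[
\frac{\Psi(S)}{\Psi^*}\leq\frac{\log(2+\lambda)}{\log(1+\lambda^2/3)}.
\]
The right side tends to $1/2$ as $\lambda\to\infty$.
\end{prop}

\begin{proof}
Let $e_1,\dots,e_r,e_1',\dots,e_r'$ be orthonormal. A Hadamard matrix gives an orthonormal basis $b_1,\dots,b_r$ of the span of the $e_i$ with $(b_j^Te_i)^2=1/r$. The candidates are the vectors $v_i=\sqrt\lambda\,e_i+e_i'$ and two copies of each $w_j=\lambda b_j/\sqrt3$. Each $v_i$ lies outside the span of the other candidates, so its leverage score is $1$. A duplicated vector has score at most $1/2$. Thus $S=\{v_1,\dots,v_r\}$, and
\[
2\Psi(S)=r\log(2+\lambda),\qquad 2\Psi^*\geq r\log(1+\lambda^2/3).
\]

Remove $t\leq p$ sensors from $S$. This lowers $2\Psi$ by $t\log(2+\lambda)$. Let $\mathbf R=(\bI+\sum v_iv_i^T)^{-1}$, with the sum over the remaining sensors. Then $e_i^T\mathbf Re_{i'}=0$ for $i\neq i'$, while $e_i^T\mathbf Re_i$ equals $2/(2+\lambda)$ for a remaining sensor and $1$ for a removed one. Hence
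\[
w_j^T\mathbf Rw_j\leq\frac{\lambda^2}{3}\Big(\frac{2}{2+\lambda}+\frac pr\Big)<\lambda.
\]
By submodularity, adding $t$ sensors from outside $S$ raises $2\Psi$ by at most $t\log(1+\lambda)$. So $S$ is $p$-stable.
\end{proof}

The example needs informative sensors. When the information per sensor is small, single swaps are enough. The next proof adapts the leverage argument of \cite{MSTX19}.

\begin{prop}\label{prop:weak}
For a linear problem, every $1$-stable design satisfies $\Psi^*\leq e^{2\Psi(S)/r}\,\Psi(S)$.
\end{prop}

\begin{proof}
We may assume $S\neq X$. Let $\mathbf R=(\bI+\sum_{x\in S}v_xv_x^T)^{-1}$, $\tau_x=v_x^T\mathbf Rv_x$ and $t=\max_{x\notin S}\tau_x$. Replacing $x\in S$ by $x'\notin S$ multiplies the determinant in \eqref{eq:linear} by $(1-\tau_x)(1+\tau_{x'})+(v_x^T\mathbf Rv_{x'})^2$. Stability therefore gives $\tau_x\geq t/(1+t)$ for $x\in S$. For an optimal design $O$, concavity of the log-determinant yields
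\[
2\big(\Psi^*-\Psi(S)\big)\leq\sum_{x\in O\setminus S}\tau_x-\sum_{x\in S\setminus O}\tau_x\leq\frac{rt^2}{1+t}\leq rt\log(1+t).
\]
By \eqref{eq:submod}, $2\Psi(S)\geq-\sum_{x\in S}\log(1-\tau_x)\geq r\log(1+t)$. Thus $\Psi^*\leq(1+t)\Psi(S)$ and $1+t\leq e^{2\Psi(S)/r}$.
\end{proof}

Finally, we identify the best rate in $p$ that an area law can imply.

\begin{prop}\label{prop:lattice}
Let $L\geq4$ be even, $r=L^n/2$ and $p\leq r/2$. There is a linear problem on a uniform grid of $L^n$ candidates that satisfies the area law with $K\leq C$, has $cr\leq\Psi^*\leq Cr$, and has a $p$-stable design $S$ with $\Psi^*-\Psi(S)\geq crp^{-1/n}$.
\end{prop}

\begin{proof}
Map the discrete torus $(\bZ/L\bZ)^n$ onto the grid by sending each coordinate $i\in\{0,\dots,L-1\}$ to $2i$ if $i<L/2$, and to $2(L-i)-1$ otherwise. Adjacent vertices are then at most $2h$ apart. Let $\mathbf A$ be the adjacency matrix of the torus. Let $\mathbf D$ be diagonal, with entry $2$ at even vertices and $2e^\eta$ at odd vertices, where $0<\eta\leq1$. Since $\norm{\mathbf A}=2n$, the relation
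\[
\bI+\bH=\mathbf D^{1/2}\big(\bI+\mathbf A/(4n)\big)\mathbf D^{1/2}
\]
defines a positive semidefinite $\bH$.

Every principal submatrix of $\bI+\mathbf A/(4n)$ has its spectrum in $[1/2,3/2]$. By eigenvalue interlacing, $\Psi(A)+\Psi(B)-\Psi(A\cup B)$ is therefore at most $C$ times the number of edges between $A$ and $B$. In Definition \ref{def:area}, such edges exist only if $\ell/k\leq2h$, and then there are at most $C(1+\ell/h)^{n-1}\leq Ck^{n-1}$ of them. This proves the area law.

Let $e(T)$ count the edges inside $T$, and let $o(T)$ count its odd vertices. The torus is bipartite, so the spectrum of $\mathbf A_T$ is symmetric, and
\[
2\Psi(T)=|T|\log2+\eta\,o(T)+\frac12\logdet\Big(\bI-\frac{\mathbf A_T^2}{16n^2}\Big)\leq|T|\log2+\eta\,o(T)-\frac{e(T)}{16n^2},
\]
with equality if $e(T)=0$. Let $S$ be the set of even vertices. The odd vertices form an optimal design, whose value exceeds $\Psi(S)=(r/2)\log 2$ by $\eta r/2$.

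Let $S'$ arise from $S$ by replacing a set $P$ of $t\leq p$ even vertices with a set $P'$ of $t$ odd vertices. Since the torus is regular, $e(S')$ is half the number of edges leaving $P\cup P'$. The edge-isoperimetric inequality \cite{BL91} bounds this number below by $ct^{1-1/n}$, because $2t\leq L^n/2$. Hence $S$ is $p$-stable for $\eta=cp^{-1/n}$ with $c$ small.
\end{proof}

\section{Nonlinear Bayesian inverse problems}
\label{sec:nonlinear}

We return to the model \eqref{eq:forward}, for which the EIG has no closed form. We prove the area law, apply it to swapping, and then use it to separate the computation into an offline and an online stage.

\subsection{An area law}

The state inside a cube depends on the parameter everywhere. We show that the influence of the parameter outside the cube can be described, to an accuracy well below the noise level, by a short list of integers. The same list describes the influence in the opposite direction.

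\begin{thm}\label{thm:area}
Under Assumptions \ref{ass:model} and \ref{ass:prior}, the EIG satisfies the area law with $K=C\Lambda^{n+1}$.
\end{thm}

\begin{proof}
Let $Q,\ell,k,A,B$ be as in Definition \ref{def:area}. We may assume $A\neq\emptyset$, so that $\overline Q\subset\cD_2$. If $k>h^{-2}$, then \eqref{eq:single} gives
\[
I(\obs_A;\obs_B)\leq\Psi(A)\leq C\Lambda h^{-n}\leq C\Lambda k^{n-1}.
\]
So let $k\leq h^{-2}$, and set $w=\ell/(5k)\geq h^3/10$. Let $\varrho(x)$ be the distance from $x$ to the complement of $Q$. Then $\varrho\geq5w$ on $A$ and $\varrho=0$ on $B$. Define
\[
\Omega_A=\{\varrho>3w\},\qquad\Omega_B=\{x\in\cD:\varrho(x)<2w\}.
\]

\emph{Step 1: a discrete summary of the state.} Let $C_1\geq1$ be a constant to be fixed in Step 2. Given $N=N(m)$, put
\[
L=\lceil C_1(\Lambda+\log N)\rceil,\qquad t=w/L.
\]
The side of $Q$ is an integer multiple of $t/N$. Tile the shell $\{0<\varrho<5w\}$ by cubes of side $t/N$; there are at most $Ck^{n-1}(LN)^n$ tiles. Let $\Xi=\Xi(m)$ consist of $N$ and the integers $\lfloor e^L\bar u_T\rfloor$, where $\bar u_T$ is the mean of $u$ over the tile $T$.

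We have $|\bar u_T|\leq N(t/N)^{-n/2}$, so for given $N$ each of these integers takes at most $e^{CL}$ values. Also $H(N)\leq1+\log\ave N$ and $L\leq C\Lambda(1+\log N)$. Therefore
\begin{equation}\label{eq:entropy}
H(\Xi)\leq H(N)+Ck^{n-1}\,\ave\big[N^nL^{n+1}\big]\leq Ck^{n-1}\Lambda^{n+1}.
\end{equation}

\emph{Step 2: the summary and the local parameter nearly determine the observations.} Let $E$ be either $A$ or $B$. Suppose that $m$ and $m'$ satisfy the bounds of Assumption \ref{ass:model}, agree on $\Omega_E$, and have $\Xi(m)=\Xi(m')$. We claim that $z=u(m)-u(m')\in\cV$ satisfies
\begin{equation}\label{eq:claim}
|z(x)|\leq\sigma/\sqrt d\qquad\text{for all }x\in E.
\end{equation}
The coefficients of the two equations agree on $\Omega_E$. Hence $\int a\nabla z\cdot\nabla v=0$ for every $v\in\cV$ that vanishes outside $\Omega_E$.

For $j=1,\dots,L$, define a Lipschitz cutoff $\chi_j$ by
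\begin{align*}
E=A:&\qquad\chi_j=0\text{ where }\varrho\leq3w+(j-1)t,\qquad\chi_j=1\text{ where }\varrho\geq3w+jt,\\
E=B:&\qquad\chi_j=0\text{ where }\varrho\geq2w-(j-1)t,\qquad\chi_j=1\text{ where }\varrho\leq2w-jt,
\end{align*}
and let $\chi_j$ be affine in $\varrho$ on the remaining layer $F_j$. Each layer is a union of tiles, $|\nabla\chi_j|\leq1/t$, and $\chi_{j-1}=1$ on $F_j$ for $j\geq2$. Testing with $v=\chi_j^2z$ gives Caccioppoli's identity
\[
\int_\cD a|\nabla(\chi_jz)|^2=\int_{F_j}az^2|\nabla\chi_j|^2.
\]
Set $\beta_j=\norm{\nabla(\chi_jz)}_{L^2(\cD)}^2$ and $\beta_0=\norm{\nabla z}_{L^2(\cD)}^2\leq4N^2$. The mean of $z$ over each tile is at most $e^{-L}$ in absolute value. The Poincar\'e inequality on the tiles and the bound $|F_j|\leq1$ give
\[
\beta_j\leq\frac{N^2}{t^2}\int_{F_j}z^2\leq\frac{N^2}{t^2}\Big(\frac{t^2}{\pi^2N^2}\beta_{j-1}+e^{-2L}\Big)=\frac{\beta_{j-1}}{\pi^2}+\frac{N^2}{t^2}e^{-2L}.
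\]
Since $\pi>e$, iteration yields $\beta_L\leq C(NL/w)^2e^{-2L}$.

For $x\in E$, the ball $B(x,w)$ lies in $\Omega_E$, and $\chi_L=1$ on it. Proposition \ref{prop:moser} and the Poincar\'e inequality in $\cV$ give
\[
|z(x)|\leq CN^Cw^{-n/2}\norm{\chi_Lz}_{L^2(\cD)}\leq CN^Cw^{-n/2-1}Le^{-L},
\]
with $C$ independent of $C_1$. Now $Le^{-L}\leq e^{-L/2}\leq(\sigma h/(eN))^{C_1/2}$, $w\geq h^3/10$ and $d\leq Ch^{-n}$. So \eqref{eq:claim} holds once $C_1$ is large enough.

\emph{Step 3: the information bound.} Let $U_E=(m|_{\Omega_E},\Xi)$, which is a function of $m$. Apply \eqref{eq:claim} to two copies of $m$ that are conditionally independent given $U_E$. It follows that the conditional variance of $u(x)$ given $U_E$ is at most $\sigma^2/d$ for $x\in E$. Thus
\[
I(m;\obs_E\mid U_E)\leq\frac{|E|}{2}\log(1+1/d)\leq\frac12.
\]
The data $\obs_A$ and $\obs_B$ are independent given $m$. The chain rule and the data processing inequality give
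\begin{align*}
I(\obs_A;\obs_B)&\leq I(U_A;\obs_B)+I(m;\obs_A\mid U_A)\\
&\leq I(U_A;U_B)+I(m;\obs_B\mid U_B)+I(m;\obs_A\mid U_A)\\
&\leq I(m|_{\Omega_A};m|_{\Omega_B})+2H(\Xi)+1.
\end{align*}
By Assumption \ref{ass:prior}, the first term is at most $Ck^{n-1}\Lambda^2$. Together with \eqref{eq:entropy} and \eqref{eq:interaction}, this proves the theorem.
\end{proof}

\subsection{Greedy algorithms}

Let $\ell_j=2^{-j}\ell_0$ for $0\leq j<J$, where $J$ is determined by $h/2<\ell_{J-1}\leq h$. Then $J\leq C\Lambda$. Fix an integer $k\geq4$. A \emph{shift} is a multiple $s$ of $\ell_{J-1}/k$ in $[0,\ell_0)$. Its \emph{dyadic cubes} of level $j$ are
\[
(s,\dots,s)+\ell_j\big(\zeta+[0,1)^n\big),\qquad\zeta\in\bZ^n.
\]
At most $C$ cubes of level $0$ meet $X$, and a cube of the last level contains at most one candidate. Let $Z_s$ be the set of candidates $x$ for which some coordinate $x_i$ and some level $j$ satisfy $\dist(x_i-s,\ell_j\bZ)<\ell_j/k$.

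\begin{prop}\label{prop:dyadic}
Let $\Psi$ be monotone and submodular, with $\Psi(\emptyset)=0$, and let it satisfy the area law with constant $K$. Put $\kappa=Kk^{n-1}$.
\begin{enumerate}
\item[(i)] For every $O\subset X$ there is a shift $s$ with $\Psi(O\setminus Z_s)\geq(1-2nJ/k)\Psi(O)$.
\item[(ii)] If $Q_i$ are disjoint dyadic cubes for a shift $s$, $A_i\subset(X\cap Q_i)\setminus Z_s$, and $B\subset X$ meets none of the $Q_i$, then
\[
\Psi\Big(B\cup\bigcup_iA_i\Big)\geq\Psi(B)+\sum_i\big(\Psi(A_i)-\kappa\big).
\]
\end{enumerate}
\end{prop}

\begin{proof}
Choose $s$ uniformly at random. For a fixed candidate, each pair of a coordinate and a level satisfies the condition defining $Z_s$ with probability at most $2/k$. Hence $\mathbb P(x\in Z_s)\leq2nJ/k$. Order $O$, and let $\Delta_x\geq0$ be the gain from adding $x$ to its predecessors. Then $\sum_{x\in O}\Delta_x=\Psi(O)$, and submodularity gives $\Psi(O\setminus Z_s)\geq\sum_{x\in O\setminus Z_s}\Delta_x$. Taking expectations proves (i). For (ii), add the sets $A_i$ one at a time, and apply the area law to $Q_i$.
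\end{proof}

\begin{thm}\label{thm:swap}
Let $\Psi$ be as in Proposition \ref{prop:dyadic}, with $\Psi^*>0$. Every $p$-stable design $S$ satisfies
\begin{equation}\label{eq:swap}
\Psi(S)\geq\Big(1-CJ\Big(\frac{Kr}{p\,\Psi^*}\Big)^{1/n}\Big)\Psi^*.
\end{equation}
\end{thm}

\begin{proof}
If $p\geq r$, then $S$ is optimal, so let $p<r$. Let $O$ be an optimal design. Fix $k\geq4$, choose $s$ by Proposition \ref{prop:dyadic}(i), and put $O'=O\setminus Z_s$.

We first divide $S\cup O$ into groups within which a swap preserves the budget. Order its points by a depth-first traversal of the dyadic cubes, so that the points in any dyadic cube are consecutive. Give weight $+1$ to the points of $O\setminus S$, weight $-1$ to those of $S\setminus O$, and weight $0$ to the others. The total weight is zero. Cut the sequence into at most $3r/p$ blocks of at most $p$ consecutive points.

Repeat the following step until no block remains. If a block has weight zero, remove it and call it a group. Otherwise, take two blocks whose weights have opposite signs. Remove the one of smaller absolute weight, together with an initial segment of the other whose weight cancels it, and call their union a group. Such a segment exists because the partial sums change by at most one. Each step preserves the total weight and reduces the number of blocks. We obtain at most $3r/p$ groups. Each has weight zero, has at most $2p$ points, and consists of at most two intervals of the sequence.

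Next we separate the groups by cubes. Starting from level $0$, subdivide a dyadic cube whenever it contains points of two different intervals. A subdivided cube contains two consecutive points from different intervals, so at most $6r/p$ cubes are subdivided on each level. None is subdivided on the last level. The final cubes that meet $S\cup O$ form a disjoint family $\mathcal Q$ with $|\mathcal Q|\leq CJr/p$. Each meets exactly one group. Write $\mathcal Q_P$ for those that meet the group $P$.

For a group $P$, the set $S_P=(S\setminus P)\cup(O\cap P)$ is a design with $|S_P\setminus S|\leq p$. The set $S\setminus P$ meets no cube of $\mathcal Q_P$. Stability, monotonicity and Proposition \ref{prop:dyadic}(ii) give
\begin{equation}\label{eq:group}
\Psi(S)\geq\Psi(S_P)\geq\Psi(S\setminus P)+\sum_{Q\in\mathcal Q_P}\big(\Psi(O'\cap Q)-\kappa\big).
\end{equation}
Subtract $\Psi(S\setminus P)$, sum over the groups, and use both inequalities in \eqref{eq:submod}. This yields
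\[
\Psi(S)\geq\Psi(O')-\kappa|\mathcal Q|\geq\Big(1-\frac{2nJ}{k}\Big)\Psi^*-CJKk^{n-1}\frac rp.
\]
Take $k=\lfloor(p\Psi^*/(Kr))^{1/n}\rfloor$. If this integer is at least $4$, we obtain \eqref{eq:swap}. Otherwise \eqref{eq:swap} is trivial for $C\geq4$.
\end{proof}

Proposition \ref{prop:lattice} shows that the exponent $1/n$ in Theorem \ref{thm:swap} cannot be improved. The theorem remains true if Algorithm \ref{alg:swap} accepts only improvements larger than $1$, since this amounts to replacing $\kappa$ by $\kappa+1\leq2\kappa$ in \eqref{eq:group}. That version stops after at most $\Psi^*$ swaps.

\begin{cor}\label{cor:swap}
Let Assumptions \ref{ass:model} and \ref{ass:prior} hold, let $S$ be $p$-stable for the EIG, and let $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(i)] We have $\Psi^*-\Psi(S)\leq C\Lambda^3rp^{-1/n}$.
\item[(ii)] If $\Psi^*\geq\theta r$ for some $\theta>0$, and $p\geq C\Lambda^{2n+1}/(\theta\varepsilon^n)$, then $\Psi(S)\geq(1-\varepsilon)\Psi^*$.
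\item[(iii)] If the problem is linear with a Gaussian prior, and $p\geq C\Lambda^{2n+1}/\varepsilon^{n+1}$, then $\Psi(S)\geq(1-\varepsilon)\Psi^*$.
\end{enumerate}
\end{cor}

\begin{proof}
By Theorems \ref{thm:area} and \ref{thm:swap}, the relative loss is at most $C\Lambda^{2+1/n}(r/(p\Psi^*))^{1/n}$. This gives (ii), and it gives (i) by \eqref{eq:single}. For (iii), use (ii) if $\Psi^*\geq\varepsilon r/2$. Otherwise Proposition \ref{prop:weak} gives $\Psi(S)\geq e^{-\varepsilon}\Psi^*$.
\end{proof}

\subsection{Computation and complexity}

Algorithm \ref{alg:swap} evaluates the EIG of $r$ sensors at once. The area law lets us work instead with sets of at most $p$ sensors, whose EIG can be estimated from one common collection of forward solves.

\subsubsection{Estimating the EIG of small sets}

For $T\subset X$, let $\varphi(\cdot\mid m)$ be the density of $\obs_T/\sigma$ given $m$. Draw independent prior samples $m_1,\dots,m_M$, and draw $y$ from $\varphi(\cdot\mid m_1)$. Define the prior contrastive estimator \cite{Foster20}
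\begin{equation}\label{eq:pce}
\xi_T=\log\frac{\varphi(y\mid m_1)}{M^{-1}\sum_{j=1}^M\varphi(y\mid m_j)}.
\end{equation}
Let $\hat\Psi(T)$ be its average over $M'$ independent repetitions. The same $MM'$ forward solves serve for all $T$.

\begin{prop}\label{prop:mc}
Let Assumption \ref{ass:model} hold, and let $\varepsilon\in(0,1)$. There are $M,M'$ with $\log(MM')\leq Cp(\Lambda+\log(p/\varepsilon))$ such that, with probability at least $0.99$,
\[
|\hat\Psi(T)-\Psi(T)|\leq\varepsilon/2\qquad\text{for all }T\subset X\text{ with }|T|\leq p.
\]
\end{prop}

\begin{proof}
Let $1\leq t=|T|\leq p$. Let $\bar\varphi$ be the marginal density of $y$, and put $\iota=\log(\varphi(y\mid m_1)/\bar\varphi(y))$, so that $\ave\iota=\Psi(T)$. By symmetry among the samples, $\ave(\iota-\xi_T)$ is the expected Kullback--Leibler divergence of the mixture in \eqref{eq:pce} from $\bar\varphi$. Hence it is nonnegative.

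Put $s=1/(t+1)$. Apply Jensen's inequality in $m_2,\dots,m_M$, and then use $\log(1+b)\leq b^s/s$ and $\varphi\leq1$. This gives
\[
\ave(\iota-\xi_T)\leq\ave\log(1+e^\iota/M)\leq\frac{M^{-s}}{s}\int_{\bR^t}\bar\varphi^{1-s}.
\]
By H\"older's inequality and $(1+|y|^2)^t\geq\prod_i(1+y_i^2)$,
\[
\int_{\bR^t}\bar\varphi^{1-s}\leq\big(1+\ave|y|^2\big)^{1-s}\Big(\int_{\bR^t}(1+|y|^2)^{-t}\,dy\Big)^s\leq\pi\big(1+\ave|y|^2\big)\leq Cp/\sigma^2.
\]
So the bias is at most $\varepsilon/4$ for $M=\lceil Cp^2/(\sigma^2\varepsilon)\rceil^{p+1}$.

If $\epsilon_T$ is the standard normal noise in $y$, then $-|\epsilon_T|^2/2\leq\xi_T\leq\log M$. Thus $\ave\xi_T^2\leq p^2+\log^2M$. There are at most $(d+1)^p$ sets $T$. Chebyshev's inequality and a union bound finish the proof with
\[
M'=\big\lceil1600\,\varepsilon^{-2}(d+1)^p(p^2+\log^2M)\big\rceil.\qedhere
\]
\end{proof}

\subsubsection{Offline-online decomposition}

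Let $K$ be the constant of Theorem \ref{thm:area}, and let $\kappa=Kk^{n-1}$. For $X'\subset X$, define
\begin{equation}\label{eq:online}
V(X')=\max\sum_i\big(\hat\Psi(A_i)-\kappa-1\big).
\end{equation}
The maximum is over shifts $s$, families of disjoint dyadic cubes $Q_i$, and sets $A_i\subset(X'\cap Q_i)\setminus Z_s$ with $|A_i|\leq p$ and $\sum_i|A_i|\leq r$.

For each shift, this maximum is computed by dynamic programming. The best value inside a cube with a budget $j\leq r$ is the largest of three numbers: zero; the best value of a single set of at most $\min(j,p)$ sensors in the cube; and the best sum of the values of its children over all divisions of the budget. The cubes of level $0$ are combined in the same way. There are at most $2k/h$ shifts, and for each shift at most $Jd$ cubes meet $X$.

\begin{algorithm}[h]
\small
\caption{An offline-online algorithm for the exact EIG}
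\label{alg:offline}
\begin{algorithmic}[1]
\STATE {\bfseries Input}: candidates $X$, a budget $r$ and an accuracy $\varepsilon$.
\STATE Set $k=\lceil C_2\Lambda^2/\varepsilon\rceil$ and $p=\lceil C_3\Lambda^{3n}/\varepsilon^n\rceil$. Choose $M,M'$ by Proposition \ref{prop:mc}.
\STATE {\bfseries Offline}: solve \eqref{eq:forward} at $MM'$ prior samples, and store the states on $X$.
\STATE {\bfseries Online}: compute $\hat\Psi(T)$ for all $T\subset X$ with $|T|\leq p$.
\STATE If $r\leq p$, let $S$ maximize $\hat\Psi$ over all designs. Otherwise solve \eqref{eq:online} for $X'=X$, and extend $\bigcup_iA_i$ arbitrarily to a design $S$.
\STATE {\bfseries Output}: $S$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:offline}
Let Assumptions \ref{ass:model} and \ref{ass:prior} hold, and let $\varepsilon\in(0,1)$. For suitable constants $C_2,C_3$, the following statements hold together with probability at least $0.99$.
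\begin{enumerate}
\item[(i)] Algorithm \ref{alg:offline} returns a design with $\Psi(S)\geq\Psi^*-\varepsilon r$.
\item[(ii)] For every design $T$, the estimate $V(T)$, or $\hat\Psi(T)$ if $r\leq p$, is within $\varepsilon r$ of $\Psi(T)$.
\end{enumerate}
The number of exact forward solves and the number of online operations on real numbers are both at most
\begin{equation}\label{eq:cost}
\exp\Big(C\varepsilon^{-n}\Lambda^{3n}\big(\Lambda+\log(1/\varepsilon)\big)\Big).
\end{equation}
\end{thm}

\begin{proof}
We work on the event of Proposition \ref{prop:mc}. Both statements are immediate if $r\leq p$, so let $r>p$. For any family admissible in \eqref{eq:online}, Proposition \ref{prop:dyadic}(ii) gives
\[
\sum_i\big(\hat\Psi(A_i)-\kappa-1\big)\leq\sum_i\big(\Psi(A_i)-\kappa\big)\leq\Psi\Big(\bigcup_iA_i\Big).
\]
Hence $V(X)\leq\Psi(S)$ for the output $S$, and $V(T)\leq\Psi(T)$ for every design $T$.

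Conversely, given a design $T$, choose a shift by Proposition \ref{prop:dyadic}(i). Subdivide each dyadic cube that contains more than $p$ points of $T$. At most $r/p$ cubes are subdivided on each level, so at most $CJr/p$ final cubes $Q_i$ meet $T$. Take $A_i=(T\cap Q_i)\setminus Z_s$. By \eqref{eq:submod} and \eqref{eq:single},
\[
V(T)\geq\Psi(T\setminus Z_s)-C(\kappa+2)\frac{Jr}{p}\geq\Psi(T)-Cr\Big(\frac{\Lambda^2}{k}+\frac{\Lambda^{n+2}k^{n-1}}{p}\Big).
\]
The last term is at most $\varepsilon r$ if first $C_2$ and then $C_3$ is chosen large enough. This proves (ii). For an optimal design $O$ we have $\Psi(S)\geq V(X)\geq V(O)\geq\Psi^*-\varepsilon r$, which proves (i).

The online cost is polynomial in $MM'$, $(d+1)^p$, $k$ and $1/h$. So \eqref{eq:cost} follows from Proposition \ref{prop:mc} and the choice of $p$.
\end{proof}

\section{A log-normal diffusion problem}
\label{sec:darcy}

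We now consider the class of problems containing the nonlinear example of \cite{WCG20}:
\begin{equation}\label{eq:darcy}
-\nabla\cdot(e^m\nabla u)=f_0\ \text{ in }\cD,\qquad u=g\ \text{ on }\Gamma_D,\qquad e^m\nabla u\cdot\mathbf n=g_N\ \text{ on }\partial\cD\setminus\Gamma_D,
\end{equation}
with $f_0\in L^\infty(\cD)$ and $g_N\in L^2(\partial\cD)$. The prior is $\mathcal N(\mpr,\cA^{-2})$, where $\mpr$ is H\"older continuous on $\overline\cD$ and $\cA$ is the self-adjoint operator on $L^2(\cD)$ defined by the form
\[
\mathfrak a(v,v')=\int_\cD\big(\Theta\nabla v\cdot\nabla v'+\gamma vv'\big)+\beta\int_{\partial\cD}vv',\qquad v,v'\in H^1(\cD).
\]
Here $\Theta$ is a constant symmetric positive definite matrix, $\gamma>0$ and $\beta\geq0$.

\subsection{Verification of the assumptions}

The operator $\cA^{-1}$ maps $L^2(\cD)$ boundedly into a H\"older space on $\overline\cD$, because $2>n/2$ \cite{Nittka11}. Hence the Gaussian field $m$ is H\"older continuous in mean square, and so almost surely. Fix $\alpha\in(0,1/2]$ below the H\"older exponents of $m$ and $\mpr$. Then $m-\mpr$ is a centered Gaussian element of a separable subspace of $C^\alpha(\overline\cD)$.

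\begin{prop}\label{prop:verify}
Problem \eqref{eq:darcy} with this prior satisfies Assumptions \ref{ass:model} and \ref{ass:prior}.
\end{prop}

\begin{proof}
By the energy estimate and Proposition \ref{prop:moser}, we may take $N=\lceil C\exp(C\norm{m}_\infty)\rceil$. All moments of $N$ are finite by Fernique's theorem \cite{Bogachev98}. This gives Assumption \ref{ass:model}.

For Assumption \ref{ass:prior}, let $\mathcal H'$ be the closure in $L^2(\cD)$ of the functions $\cA^{-1}\phi$ with $\phi\in L^2(\cD)$ vanishing outside $Q'$. Define $\mathcal H''$ likewise with $\phi$ vanishing on $Q''$. Let $P'$ and $P''$ be the orthogonal projectors onto these spaces. The field $m-\mpr$ is $\cA^{-1}$ applied to white noise. So the two restrictions of $m$ generate the same $\sigma$-fields as the restrictions of the white noise to $\mathcal H'$ and $\mathcal H''$. By the Gelfand--Yaglom formula \cite{GY59}, their mutual information is
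\begin{equation}\label{eq:gy}
-\frac12\sum_j\log(1-s_j^2),
\end{equation}
where $s_1\geq s_2\geq\cdots$ are the singular values of $P'P''$, provided that $\sum_js_j^2<\infty$ and $s_1<1$. We bound these two quantities in turn.

Let $Q$ be the concentric cube of side $\ell-w$. In the Hilbert--Schmidt norm,
\[
\norm{P'P''}_{\rm HS}\leq\norm{1_QP''}_{\rm HS}+\norm{1_{\cD\setminus Q}P'}_{\rm HS}.
\]
Every $v\in\mathcal H''$ solves $-\nabla\cdot(\Theta\nabla v)+\gamma v=0$ in $Q''$. The interior estimate for this equation with constant coefficients gives $|v(x)|^2\leq C\dist(x,\partial Q'')^{-n}\norm{v}_{L^2}^2$. Hence $\sum_j|v_j(x)|^2\leq C\dist(x,\partial Q'')^{-n}$ for an orthonormal basis $(v_j)$ of $\mathcal H''$, and
\[
\norm{1_QP''}_{\rm HS}^2\leq C\ell^{n-1}\int_{w/2}^\infty t^{-n}\,dt\leq C(\ell/w)^{n-1}.
\]
The elements of $\mathcal H'$ solve the same equation outside $\overline{Q'}$. In the same way,
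\[
\norm{1_{\cD_1\setminus Q}P'}_{\rm HS}^2\leq C+C\int_{w/2}^{\operatorname{diam}\cD}(\ell+t)^{n-1}t^{-n}\,dt\leq C\big((\ell/w)^{n-1}+\log(e/w)\big).
\]

To treat the boundary layer, take a fixed Lipschitz function $\vartheta$ that vanishes on $\cD_2$ and equals $1$ outside $\cD_1$. If $v=\cA^{-1}\phi$ with $\phi$ vanishing outside $Q'$, then $\mathfrak a(v,\vartheta^2v)=0$. Therefore
\[
\gamma\int_{\cD\setminus\cD_1}v^2\leq\mathfrak a(\vartheta v,\vartheta v)=\int_\cD v^2\,\Theta\nabla\vartheta\cdot\nabla\vartheta\leq C\int_{\cD_1\setminus Q}v^2.
\]
The inequality between the outer terms extends to $\mathcal H'$ by continuity. Summing it over an orthonormal basis, we conclude that
\begin{equation}\label{eq:hs}
\sum_js_j^2\leq C(\ell/w)^{n-1}\log(e/w).
\end{equation}

Next choose $\chi\in C_c^\infty(Q'')$ with $\chi=1$ on $Q'$, $|\nabla\chi|\leq C/w$ and $|\nabla^2\chi|\leq C/w^2$. For $v$ in the domain of $\cA$, we have $\norm{v}_{H^1}\leq C\norm{\cA v}_{L^2}$ and
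\[
\cA(\chi v)=\chi\cA v-2\Theta\nabla\chi\cdot\nabla v-v\,\nabla\cdot(\Theta\nabla\chi).
\]
So $\mathcal T=\cA\chi\cA^{-1}$ has norm at most $Cw^{-2}$ on $L^2(\cD)$. Its adjoint satisfies $\mathcal T^*\cA^{-1}\phi=\cA^{-1}(\chi\phi)$. Thus $\mathcal T^*$ is the identity on $\mathcal H'$ and vanishes on $\mathcal H''$. It follows that $\norm{v}\leq Cw^{-2}\norm{v-P''v}$ for $v\in\mathcal H'$, and so $1-s_1^2\geq cw^4$. Consequently $-\log(1-s_j^2)\leq C\log(e/w)\,s_j^2$. Inserting \eqref{eq:hs} into \eqref{eq:gy} proves Assumption \ref{ass:prior}.
\end{proof}

The results of Section \ref{sec:nonlinear} therefore hold for \eqref{eq:darcy} at every noise level $\sigma\in(0,1]$. They also cover its linearization at a fixed H\"older field $m_i$. This linearization has the form \eqref{eq:forward} with $a=e^{m_i}$, $q=-e^{m_i}m\nabla u(m_i)$, $f=0$ and $g=0$. The gradient $\nabla u(m_i)$ is locally bounded by the Schauder estimate \cite[Section 8.11]{GT01}. So Assumption \ref{ass:model} holds with $N=\lceil C(1+\norm m_\infty)\rceil$, where $C$ now depends on the H\"older norm of $m_i$.

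Averages preserve monotonicity, submodularity and the area law. Hence Theorem \ref{thm:swap} applies to the average of the log-determinants \eqref{eq:linear} over finitely many prior samples. This is the prior sample criterion of \cite{WCG20} without its trace term.

\subsection{Information per sensor}

It remains to show that the EIG can be of order $r$ while $\Lambda$ is logarithmic in $r$, so that the additive guarantees become relative ones.

\begin{prop}\label{prop:lower}
For problem \eqref{eq:darcy}, suppose that $\nabla u(\mpr)$ does not vanish on $\overline{\cD_4}$. There are constants $c_0,C_0,\theta>0$ such that, if $\sigma\leq c_0h^{C_0}$, then $\Psi(S)\geq\theta|S|$ for every $S\subset X$.
\end{prop}

\begin{proof}
We associate with each sensor an independent Gaussian coefficient of $m$ whose sign can be read from that sensor.

Let $\rho=c_1h^{4n/\alpha}$, where $c_1<1/2$ is a small constant. The balls $B(x,\rho)$, $x\in S$, are disjoint. Let $\nu_x$ be the unit vector in the direction of $\nabla u(\mpr)(x)$. By rotating one fixed function, choose $\psi_x\in C_c^\infty(B(0,1))$ with $\nabla\psi_x(0)=\nu_x$. Define
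\[
\phi_x=b_x\,(\Delta\psi_x)\big((\cdot-x)/\rho\big),
\]
with $b_x>0$ chosen so that $\norm{\cA\phi_x}_{L^2}=1$. By scaling, $cb\leq b_x\leq Cb$ with $b=\rho^{2-n/2}\leq\rho^\alpha$. The functions $\cA\phi_x$ have disjoint supports and hence are orthonormal. Therefore
\[
m=\tilde m+\sum_{x\in S}t_x\phi_x,
\]
where the $t_x$ are independent standard normal variables, independent of the Gaussian field $\tilde m$.

Let $\mathcal E$ be the event $\norm{\tilde m-\mpr}_{C^\alpha}\leq c_2$, with $c_2\leq1$. A centered Gaussian measure on a separable Banach space gives positive mass to every centered ball. Together with Anderson's inequality \cite{Bogachev98}, this gives
\[
\mathbb P(\mathcal E)\geq\mathbb P\big(\norm{m-\mpr}_{C^\alpha}\leq c_2\big)=:p_0>0.
\]
On $\mathcal E$, the state $\tilde u=u(\tilde m)$ is bounded in $C^{1,\alpha}(\cD_2)$ by the Schauder estimate, and it is within $Cc_2$ of $u(\mpr)$ in $H^1(\cD)$. By interpolation, we can fix $c_2$ so that $\nu_x\cdot\nabla\tilde u(x)\geq c$ for all $x\in S$.

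Fix $\tilde m$ in $\mathcal E$, and define
\[
v_x=-b_x\rho\,\nabla\tilde u(x)\cdot(\nabla\psi_x)\big((\cdot-x)/\rho\big).
\]
Then $|v_x(x)|\geq cb\rho$, and the field $\phi_x\nabla\tilde u(x)+\nabla v_x$ is compactly supported and divergence free. Hence $z=u-\tilde u-\sum_xt_xv_x\in\cV$ satisfies $\int e^m\nabla z\cdot\nabla v=-\int R\cdot\nabla v$ for all $v\in\cV$, where
\[
R=(e^m-e^{\tilde m})\nabla\tilde u+e^m\sum_xt_x\nabla v_x-\sum_xe^{\tilde m(x)}t_x\big(\phi_x\nabla\tilde u(x)+\nabla v_x\big).
\]

With probability at least $0.99$, all $|t_x|$ are at most $10\sqrt d$. In that case $\norm{m-\tilde m}_\infty\leq1$ for small $c_1$. The field $R$ vanishes outside the balls. Inside them, the H\"older continuity of $\tilde m$ and $\nabla\tilde u$ gives
\[
|R|\leq C\max_x\big(|t_x|b\rho^\alpha+t_x^2b^2\big)\leq Cdb\rho^\alpha.
\]
For $s=n/(1-\alpha/2)\in(n,4]$, it follows that $\norm R_{L^s}\leq Cd^2b\rho^{1+\alpha/2}$. Apply the energy estimate, and then Proposition \ref{prop:moser} on balls of radius $\ell_0$. Since $d\leq Ch^{-n}$, we obtain, for small $c_1$,
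\[
|z(x)|\leq Cd^2\rho^{\alpha/2}\,b\rho\leq|v_x(x)|/100\qquad\text{for all }x\in S.
\]

Since $b\rho\geq\rho^2$, we also have $\sigma\leq|v_x(x)|/100$ if $C_0=8n/\alpha$ and $c_0$ is small. Thus $(y_x-\tilde u(x))/v_x(x)$ differs from $t_x$ by at most $(1+|\epsilon_x|)/100$. We have $\mathbb P(|\epsilon_x|>4)\leq0.01$ and $\mathbb P(|t_x|\leq0.05)\leq0.04$. So, given $\tilde m$ in $\mathcal E$, the sign of $t_x$ is recovered from $y_x$ with error probability below $0.1$. By Fano's inequality, $y_x$ then carries at least $1/3$ nat about $t_x$. Finally, the independence of the $t_x$ gives
\[
\Psi(S)\geq I\big((t_x)_{x\in S};\obs_S\mid\tilde m\big)\geq\sum_{x\in S}I(t_x;y_x\mid\tilde m)\geq p_0|S|/3.\qedhere
\]
\end{proof}

\begin{cor}\label{cor:darcy}
For problem \eqref{eq:darcy}, suppose that $\nabla u(\mpr)$ does not vanish on $\overline{\cD_4}$ and that $\sigma\leq c_0h^{C_0}$. Let $\varepsilon\in(0,1)$. Then every $p$-stable design with $p\geq C\Lambda^{2n+1}\varepsilon^{-n}$ attains at least the fraction $1-\varepsilon$ of the optimal EIG. A design with this guarantee is found, with probability at least $0.99$, at the cost \eqref{eq:cost}.
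\end{cor}

\begin{proof}
By Propositions \ref{prop:verify} and \ref{prop:lower}, we may apply Corollary \ref{cor:swap}(ii), and Theorem \ref{thm:offline} with accuracy $\theta\varepsilon$.
\end{proof}

The nonlinear example of \cite{WCG20} has $\cD=(0,1)^2$, $\mpr=0$ and $u(\mpr)(x)=x_2$, so the gradient condition holds. Suppose that $\sigma\leq c_0h^{C_0}$, that $1/h$ and $1/\sigma$ grow polynomially in $r$, and that $\varepsilon$ is fixed. Then swaps of $O(\log^5r)$ sensors suffice, and Algorithm \ref{alg:offline} uses $\exp(O(\log^7r))$ forward solves. By comparison, the estimator \eqref{eq:pce} never exceeds $\log M$. Applied directly to a single design in this regime, it needs $M\geq e^{\theta r/2}$ solves to reach even half of the true value.

\section{Conclusion}
\label{sec:conclusion}

We have proved an area law for the exact EIG of scalar elliptic inverse problems with interior point sensors, under two assumptions that hold for log-normal diffusion. It implies that block swapping has a loss per sensor of order $p^{-1/n}$, up to logarithmic factors. It also implies that designs with any fixed accuracy per sensor can be computed at quasi-polynomial cost from offline solves at prior samples, without a Laplace approximation.

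The results are asymptotic, their constants are not optimized, and Theorem \ref{thm:offline} counts exact forward solves. They do not show that single swaps are nearly optimal for nonlinear problems. The relative guarantee for nonlinear problems also weakens when the optimal EIG per sensor is small. Three questions remain: (i) whether the powers of $\Lambda$ can be removed, which would make the block size depend on $\varepsilon$ alone; (ii) whether Proposition \ref{prop:weak} has an analogue for log-normal diffusion; and (iii) what replaces the area law for high-frequency wave problems, where the decay in Step 2 of Theorem \ref{thm:area} is not expected to hold uniformly in the frequency.

\end{document}
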